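\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}

\title{Minimax Optimality of Sample Average Approximations of Risk-Averse, Strongly Convex Programs in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the solution to a risk-averse, strongly convex stochastic program in a Hilbert space can be estimated from $N$ samples. We allow every law-invariant coherent risk measure with the Lebesgue property, without which no estimator is uniformly consistent. At the solution, we require a bounded gradient and a cost with a Lipschitz continuous quantile function. Up to a factor of order $\ln^2N$, the minimax mean square error is the sum of two scalar quantities: the squared risk of a truncated Pareto variable and the largest upward bias of the empirical risk. The sample average approximation attains this error and satisfies exponential tail bounds. No compactness is needed. The average value-at-risk has the Monte Carlo rate $N^{-1/2}$, whereas the best possible rate for the mean-upper-semideviation of order $p$ is $N^{-\min\{p/4,1/p\}}$, up to logarithms.
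\end{abstract}

\section{Introduction}

We study the number of samples needed to solve the risk-averse stochastic program
\begin{equation}\label{eq:true}
\min_{u\in U}\,\{\,f(u)=\rho[J(u,\xi)]+\Psi(u)\,\}.
\end{equation}
Here $U$ is a real, separable Hilbert space, $\Psi$ is a convex function that may encode constraints, $\xi$ is a random element of a Polish space $\Xi$, and $\rho$ is a law-invariant coherent risk measure. Each $J(\cdot,\xi)$ is $\alpha$-strongly convex, meaning that $J(\cdot,\xi)-(\alpha/2)\|\cdot\|^2$ is convex. Risk-averse control problems governed by linear partial differential equations (PDEs) have this form \cite{KouriShapiro,KouriSurowiec}.

Let $\rho_N(x_1,\dots,x_N)$ be the risk of a random variable that takes each value $x_i$ with probability $1/N$. Given independent copies $\xi^1,\dots,\xi^N$ of $\xi$, the sample average approximation (SAA) of \eqref{eq:true} is
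\begin{equation}\label{eq:saa}
\min_{u\in U}\,\{\,f_N(u)=\rho_N(J(u,\xi^1),\dots,J(u,\xi^N))+\Psi(u)\,\}.
\end{equation}
We denote the solutions to \eqref{eq:true} and \eqref{eq:saa} by $u^*$ and $u_N^*$.

For $\rho=\E$, Milz \cite{Milz} shows that $\alpha\|u^*-u_N^*\|$ is at most the Monte Carlo error of the single random vector $\nabla_uJ(u^*,\xi)$. This yields dimension-free exponential tail bounds and the optimal rate $N^{-1/2}$. For other risk measures, $f$ need not be differentiable at $u^*$ even if $\Psi=0$, and subgradients of $f_N$ are not sums of independent vectors. We show that the rate itself can change, and we identify it for each $\rho$.

The rate depends on $\rho$ through two sequences whose definitions involve no decision variables. With $T$ uniform on $(0,1)$, the first is
\begin{equation}\label{eq:omega}
\omega_N=\rho\big[\min\{1,(NT)^{-1/2}\}\big]\ge N^{-1/2}.
\end{equation}
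It measures the weight that $\rho$ places on rare events. The second is the largest upward bias of the empirical risk. With independent copies $X_i$ of a random variable $X$, we set
\begin{equation}\label{eq:bias}
b_N(X)=\E[\rho_N(X_1,\dots,X_N)]-\rho[X],\qquad b_N=\sup_X b_N(X)\in[0,1],
\end{equation}
where the supremum is taken over all $X$ with a $1$-Lipschitz quantile function.

Consider the programs for which $\nabla_uJ(u^*,\xi)$ lies in a ball of radius $L$ and $J(u^*,\xi)$ has a $B$-Lipschitz quantile function. Let $\M_N$ be the minimax mean square error for estimating $u^*$ on this class. Our main result is
\begin{equation}\label{eq:main}
\frac{c\,R_N}{\ln^2N}\le \M_N\le\sup\E\|u^*-u_N^*\|^2\le C\,R_N,
\qquad R_N=\frac{L^2\omega_N^2}{\alpha^2}+\frac{B\,b_N}{\alpha},
\end{equation}
for all $N\ge2$; see Theorem~\ref{thm:minimax}. The constants in \eqref{eq:main} depend only on $\alpha B/L^2$, and not on $\rho$ or $U$. Thus the SAA approach is nearly minimax optimal for all these risk measures at once. Moreover, a \emph{bias} in estimating risk forces a \emph{mean square error} of nearly the same order in estimating decisions. The lower bound applies to all estimators, so bias correction cannot remove it.

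Theorem~\ref{thm:saa} complements \eqref{eq:main} with exponential tail bounds. For the average value-at-risk with tail probability $\beta$, it gives
\begin{equation}\label{eq:avar}
\Prob(\|u^*-u_N^*\|\ge\varepsilon)\le2\exp\big(-\alpha^2\beta N\varepsilon^2/(160L^2)\big)
\quad\text{for all}\quad\varepsilon>0.
\end{equation}
This bound needs neither smoothing nor the condition on the quantile function. In contrast, the best possible rate for $\|u^*-u_N^*\|$ is $N^{-1/4}$, up to logarithms, for the mean-upper-semideviation of order one.

Consistency of risk-averse SAA problems is established in \cite{Shapiro} and, for infinite-dimensional decision spaces, in \cite{MilzSurowiec}. For finite-dimensional decisions, limit theorems are derived in \cite{DPR}, and Kr\"atschmer \cite{Kr1,Kr2} bounds the errors of solutions and optimal values for particular families of risk measures. Bartl and Tangpi \cite{BartlTangpi} provide rates for the plug-in estimation of risk. Duchi and Namkoong \cite{DuchiNamkoong} prove minimax bounds, in terms of objective values, for risk measures defined by divergence balls. Levy, Carmon, Duchi, and Sidford \cite{Levy} obtain dimension-free guarantees for stochastic gradient methods applied to such objectives. They use Lipschitz quantile functions to bound the \emph{downward} bias of the empirical risk by $O(1/N)$. We take this condition from them and reprove their estimate in the form we need. Recent work on entropy-free and instance-dependent bounds \cite{LiuTong,JiangPananjady,YangYuan} concerns expectations. We are not aware of earlier minimax rates for the solutions to \eqref{eq:true} with general $\rho$, or of an earlier link between these rates and $b_N$.

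Our upper bound follows the idea of \cite{Milz} to analyze the SAA problem only at $u^*$. The lower bound requires a different argument. We interpret $b_N$ as the gain of a decision maker who may adapt to a hidden sample. We then penalize this adaptation quadratically, as is done with nonanticipativity in \cite{RockafellarWets}, and show that for some penalty parameter a substantial part of the gain appears as variance of the optimal decision.

Section~\ref{sec:notation} collects notation. We analyze rank-weighted sums in Sect.~\ref{sec:sums} and SAA solutions in Sect.~\ref{sec:saa}. The lower bound is proved in Sect.~\ref{sec:lower}. Section~\ref{sec:app} treats specific risk measures and linear-quadratic control, and Sect.~\ref{sec:disc} shows what happens without our conditions.

\section{Notation and Preliminaries}\label{sec:notation}

From now on $N\ge2$, and $c$, $C$ denote positive universal constants unless stated otherwise. We write $x_+=\max\{x,0\}$ and $\Var(Y)=\E\|Y-\E Y\|^2$. The variables $T,T_1,\dots,T_N$ are independent and uniform on $(0,1)$. The order statistics of the $T_i$ are $T_{(1)}<\dots<T_{(N)}$, and $F_N$ is their empirical distribution function. The quantile function $q_X$ of $X$ is taken to be \emph{nonincreasing}, with $q_X(T)$ distributed as $X$. It is $B$-Lipschitz if the law of $X$ is supported on an interval on which it dominates $1/B$ times the Lebesgue measure. Atoms are allowed.

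A \emph{spectrum} is a nonincreasing probability density $\sigma$ on $(0,1)$. We define
\[
h_\sigma(s)=\int_0^s\sigma(t)\,\dd t,\qquad w_i(\sigma)=h_\sigma(i/N)-h_\sigma((i-1)/N).
\]
The weights $w_i(\sigma)$ are nonincreasing in $i$ and sum to one. There is a measure $\nu_\sigma$ on $(0,1]$ with $\sigma(s)=\nu_\sigma([s,1])$ almost everywhere. For bounded, measurable $p$, Fubini's theorem gives
\begin{equation}\label{eq:mix}
\int_0^1\sigma p\,\dd s=\int\Big(\int_0^xp\,\dd s\Big)\nu_\sigma(\dd x),\qquad\int x\,\nu_\sigma(\dd x)=1.
\end{equation}

The risk measure $\rho$ is defined on $L^\infty$ over a standard atomless probability space. It is real-valued, convex, monotone, positively homogeneous, and law invariant, and $\rho[X+a]=\rho[X]+a$ for $a\in\R$. By \cite{Kusuoka,JST},
\begin{equation}\label{eq:kusuoka}
\rho[X]=\sup_{\zeta\in\mathcal Z}\E[\zeta X]=\sup_{\sigma\in\Sigma}\int_0^1\sigma q_X\,\dd s.
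\end{equation}
Here $\mathcal Z\subset L^1$ consists of all probability densities with $\E[\zeta Y]\le\rho[Y]$ for all $Y\in L^\infty$, and $\Sigma=\{q_\zeta:\zeta\in\mathcal Z\}$. We call $\rho$ \emph{spectral} if one spectrum $\sigma_0$ attains the second supremum for all $X$.

We assume the \emph{Lebesgue property}: $\rho[\one_A]\to0$ as $\Prob(A)\to0$. It makes $\mathcal Z$ uniformly integrable and hence weakly compact. If it fails, then no estimator is uniformly consistent; see the remark after Lemma~\ref{lem:cube}.

We use Bernstein's inequality in the following form \cite[Thm.~3.4]{Pinelis}. If $Y_i$ are independent, mean-zero vectors in a separable Hilbert space with $\|Y_i\|\le b$ and $\sum_i\E\|Y_i\|^2\le v$, then
\begin{equation}\label{eq:bernstein}
\Prob\Big(\Big\|\sum_iY_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big)\quad\text{for all}\quad x>0.
\end{equation}

\section{Exponential Tail Bounds for Rank-Weighted Random Sums}\label{sec:sums}

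We state two estimates and then prove them. The first will be applied to gradients and the second to costs.

\begin{proposition}\label{prop:Z}
Let $(T_i,G_i)$ be independent copies of a pair $(T,G)$, where $G$ is $U$-valued and $\|G\|\le L$. Let $G_{[i]}$ be the vector paired with $T_{(i)}$. For $\sigma\in\Sigma$, the vector
\[
Z_N=\sum_{i=1}^Nw_i(\sigma)G_{[i]}-\E[\sigma(T)G]
\]
satisfies $\E\|Z_N\|^2\le4L^2\omega_N^2$ and $\E\exp(\|Z_N\|^2/(40L^2\omega_N^2))\le2$.
\end{proposition}

\begin{proposition}\label{prop:D}
Let $q=q_X$ be $B$-Lipschitz, and let $\sigma\in\Sigma$ satisfy $\int_0^1\sigma q\,\dd s=\rho[X]$. Define
\begin{equation}\label{eq:Delta}
\Delta_N=\rho_N(q(T_1),\dots,q(T_N))-\sum_{i=1}^Nw_i(\sigma)q(T_{(i)})\ge0.
\end{equation}
Then $\E\Delta_N\le b_N(X)+B/(N+1)$. For each integer $m\in[2,N]$,
\begin{equation}\label{eq:Dtail}
\Prob\big(\Delta_N>4b_m(X)+CB\ln(N)/m\big)\le3\exp(-N/(5m)).
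\end{equation}
\end{proposition}

The bound \eqref{eq:Dtail} relies on three classical facts.
\begin{itemize}
\item[(F1)] For $s\in[0,1]$ and $\varepsilon>0$, $\Prob(|\sqrt{F_N(s)}-\sqrt s|\ge\varepsilon)\le2e^{-N\varepsilon^2}$ \cite{Okamoto}.
\item[(F2)] One can couple $F_N$ with a Brownian bridge $W$ so that, for all $t\ge0$, $\sup_s|F_N(s)-s-W(s)/\sqrt N|\le C(\ln N+t)/N$ with probability at least $1-e^{-t}$ \cite{KMT}.
\item[(F3)] If $K\subset C[0,1]$ is closed and convex and $\Prob(W\in K)\ge3/4$, then $\Prob(W\notin rK)\le e^{-r^2/5}$ for all $r\ge1$.
\end{itemize}
Fact (F3) follows from the Landau--Shepp inequality \cite{LandauShepp}: among convex sets of a given Gaussian measure greater than $1/2$, half-spaces have the dilations of smallest measure. It passes from $\R^d$ to $C[0,1]$ because $K$ is a countable intersection of closed half-spaces.

\begin{proof}[Proof of Proposition~\ref{prop:Z}]
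By \eqref{eq:mix}, $Z_N=\int Z(x)\nu_\sigma(\dd x)$ with
\[
Z(x)=\int_0^xG_{[\lceil Ns\rceil]}\,\dd s-\E[G\one_{T\le x}].
\]
We have $\|Z(x)\|\le2Lx$. Replacing the upper limit $x$ by $F_N(x)$ gives
\[
\|Z(x)\|\le\Big\|\frac1N\sum_{i=1}^NG_i\one_{T_i\le x}-\E[G\one_{T\le x}]\Big\|+L|F_N(x)-x|.
\]
Hence $(\E\|Z(x)\|^2)^{1/2}\le2L\psi(x)$, where $\psi(x)=\min\{x,\sqrt{x/N}\}$. Since $\psi(x)\le\int_0^x\min\{1,(Ns)^{-1/2}\}\dd s$, we have $\int\psi\,\dd\nu_\sigma\le\omega_N$. Minkowski's inequality proves the first claim.

Let $Y_i$ be the centered version of $(G_i,L)\one_{T_i\le x}\in U\times\R$. Then $\|Z(x)\|\le\sqrt2\|\sum_iY_i\|/N$. For $0<\varepsilon\le2Lx$, \eqref{eq:bernstein} with $b=2\sqrt2L$ and $v=2L^2xN$ yields
\[
\Prob(\|Z(x)\|\ge\varepsilon)\le2\exp(-3N\varepsilon^2/(40L^2x)).
\]
For $\varepsilon>2Lx$, the probability is zero. Integrating this bound if $x\ge1/N$, and using $\|Z(x)\|\le2Lx$ otherwise, we obtain $\E\exp(\|Z(x)\|^2/(40L^2\psi(x)^2))\le2$. Jensen's inequality for the probability measure proportional to $\psi\,\dd\nu_\sigma$ proves the second claim.
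\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:D}]
The measure $\mu=-\dd q$ has a density with values in $[0,B]$. For each spectrum $\tau$,
\begin{equation}\label{eq:choquet}
\int_0^1\tau q\,\dd s=q(1)+\int h_\tau\,\dd\mu,\qquad
\sum_iw_i(\tau)q(T_{(i)})=q(1)+\int h_\tau(F_N)\,\dd\mu.
\end{equation}
Concavity gives $h_\sigma(s)\ge\E h_\sigma(F_N(s))$. Furthermore,
\[
\int_0^1\E h_\sigma(F_N(s))\,\dd s=\frac1{N+1}\sum_{i=0}^Nh_\sigma(i/N)\ge\frac N{N+1}\int_0^1h_\sigma\,\dd s.
\]
Thus $\E\Delta_N-b_N(X)=\int(h_\sigma-\E h_\sigma(F_N))\,\dd\mu\le B/(N+1)$.

To prove \eqref{eq:Dtail}, we linearize \eqref{eq:choquet} uniformly in $\tau$. Put $g_N(s)=F_N(s)-s$ and $\eta=\sup_s|\sqrt{F_N(s)}-\sqrt s|$. For almost all $s$,
\[
h_\tau(s)+\tau(s)g_N(s)-h_\tau(F_N(s))=\int k(s,x)\,\nu_\tau(\dd x),
\]
where $k(s,x)=(F_N(s)-x)_+$ for $s\le x$ and $k(s,x)=(x-F_N(s))_+$ for $s>x$. On $[0,x]$, the function $k(\cdot,x)$ is at most $2\eta\sqrt x+\eta^2$ and vanishes outside a set of length $\min\{x,2\eta\sqrt x\}$. On $(x,1]$, the same holds with the two quantities interchanged. Therefore $\int_0^1k(s,x)\dd s\le10\eta^2x$. Define
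\[
\Lambda(g)=\sup_{\tau\in\Sigma}\Big\{\int_0^1\tau q\,\dd s+\int(\tau-\sigma)g\,\dd\mu\Big\}-\rho[X].
\]
This functional is nonnegative, convex, and $2B$-Lipschitz for the supremum norm. By \eqref{eq:mix} and \eqref{eq:choquet}, $|\Delta_N-\Lambda(g_N)|\le10B\eta^2$.

Applying (F1) at the points $i/N$ and using monotonicity, we get $\eta\le\varepsilon+N^{-1/2}$ with probability at least $1-2Ne^{-N\varepsilon^2}$. Together with (F2), this gives
\begin{equation}\label{eq:gauss}
\Prob\big(|\Delta_N-\Lambda(W/\sqrt N)|>CB(\ln N+t)/N\big)\le2e^{-t}\quad\text{for all}\quad t\ge0.
\end{equation}
We use \eqref{eq:gauss} and the bound on the mean with $m$ in place of $N$ to obtain
\[
\E\Lambda(W/\sqrt m)\le a:=b_m(X)+CB\ln(m)/m.
\]
By Markov's inequality, $K=\{g\in C[0,1]:\Lambda(g/\sqrt m)\le4a\}$ satisfies the hypothesis of (F3). Choosing $r=\sqrt{N/m}$ yields $\Prob(\Lambda(W/\sqrt N)>4a)\le e^{-N/(5m)}$. Now \eqref{eq:gauss} with $t=N/(5m)$ implies \eqref{eq:Dtail}.
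\end{proof}

\section{Exponential Tail Bounds for Risk-Averse SAA Solutions}\label{sec:saa}

\subsection{Assumptions}

Let $\alpha,L,B>0$.

\begin{assumption}\label{ass:1}
\textup{(a)} $U$ is a real, separable Hilbert space, and $\Psi:U\to\R\cup\{\infty\}$ is proper, convex, and lower semicontinuous.

\textup{(b)} $J:U\times\Xi\to\R$ is measurable in $\xi$, and continuous and $\alpha$-strongly convex in $u$. For each $u\in\dom\Psi$, $J(u,\xi)$ is essentially bounded.

\textup{(c)} Problem \eqref{eq:true} has a solution $u^*$, each $J(\cdot,\xi)$ is G\^ateaux differentiable at $u^*$, and $\|\nabla_uJ(u^*,\xi)-g_0\|\le L$ almost surely for some $g_0\in U$.
\end{assumption}

\begin{assumption}\label{ass:2}
The optimal cost $X=J(u^*,\xi)$ has a $B$-Lipschitz quantile function.
\end{assumption}

Under Assumption~\ref{ass:1}, $f_N$ is proper, lower semicontinuous, and $\alpha$-strongly convex. Hence $u_N^*$ exists and is unique. Since $f_N$ is the sum of $\Psi$ and a Carath\'eodory function, $u_N^*$ is measurable, as in \cite[Sect.~4.1]{Milz}.

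\subsection{Mean Square Error and Tail Bounds}

\begin{theorem}\label{thm:saa}
Let Assumption~\ref{ass:1} hold.

\textup{(a)} If $\rho$ is spectral, then $\E\|u^*-u_N^*\|^2\le4L^2\omega_N^2/\alpha^2$, and for all $\varepsilon>0$,
\[
\Prob(\|u^*-u_N^*\|\ge\varepsilon)\le2\exp\big(-\alpha^2\varepsilon^2/(40L^2\omega_N^2)\big).
\]

\textup{(b)} For general $\rho$, if Assumption~\ref{ass:2} holds, then
\[
\E\|u^*-u_N^*\|^2\le\frac{4L^2\omega_N^2}{\alpha^2}+\frac2\alpha\Big(b_N(X)+\frac B{N+1}\Big).
\]
Moreover, for each integer $m\in[2,N]$, with probability at least $1-5e^{-N/(5m)}$,
\[
\|u^*-u_N^*\|^2\le\frac{8NL^2\omega_N^2}{m\alpha^2}+\frac{8b_m(X)}\alpha+\frac{CB\ln N}{\alpha m}.
\]
\end{theorem}

The proof uses two lemmas. The first attaches a rank to each scenario.

\begin{lemma}\label{lem:opt}
Let Assumption~\ref{ass:1} hold, and let $q$ be the quantile function of $X=J(u^*,\xi)$. There are $\sigma\in\Sigma$ and a coupling of $\xi$ with $T$ such that $X=q(T)$ almost surely, $\int_0^1\sigma q\,\dd s=\rho[X]$, and
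\begin{equation}\label{eq:vi}
(\E[\sigma(T)\nabla_uJ(u^*,\xi)],u-u^*)+\Psi(u)-\Psi(u^*)\ge0\quad\text{for all}\quad u\in\dom\Psi.
\end{equation}
If $\rho$ is spectral, we can take $\sigma=\sigma_0$.
\end{lemma}

\begin{proof}
The function $\E[\zeta J(u,\xi)]+\Psi(u)$ is convex in $u\in\dom\Psi$. It is affine and weakly continuous in $\zeta$, which ranges over the weakly compact, convex set $\mathcal Z$. The minimax theorem \cite{Fan} provides $\zeta\in\mathcal Z$ with
\begin{equation}\label{eq:saddle}
\E[\zeta J(u,\xi)]+\Psi(u)\ge f(u^*)\quad\text{for all}\quad u\in\dom\Psi.
\end{equation}
If $\rho$ is spectral, then $\int_0^sq_\zeta\le\int_0^s\sigma_0$ for all $s$, with equality at $s=1$. Thus $\zeta$ is dominated by $\sigma_0(T)$ in the convex order. By Strassen's theorem on martingale couplings \cite{Strassen}, an extension of the probability space carries a variable $\zeta'$ distributed as $\sigma_0(T)$ with $\E[\zeta'\mid\zeta,\xi]=\zeta$. In this case, we replace $\zeta$ by $\zeta'$, which preserves \eqref{eq:saddle}.

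Choosing $u=u^*$ in \eqref{eq:saddle} shows that $\E[\zeta X]=\rho[X]$. Next we insert $u^*+t(u-u^*)$, use the convexity of $\Psi$, divide by $t$, and let $t\downarrow0$. The difference quotients of $J$ are monotone and uniformly bounded. We obtain \eqref{eq:vi} with $\zeta$ in place of $\sigma(T)$.

Put $\sigma=q_\zeta$. After adding a constant, $X\ge0$, and
\begin{align*}
\E[\zeta X]&=\int_0^\infty\!\!\int_0^\infty\Prob(\zeta>a,X>b)\,\dd a\,\dd b\\
&\le\int_0^\infty\!\!\int_0^\infty\min\{\Prob(\zeta>a),\Prob(X>b)\}\,\dd a\,\dd b=\int_0^1\sigma q\,\dd s\le\rho[X].
\end{align*}
Equality holds throughout, so $(\zeta,X)$ has the law of $(\sigma(T),q(T))$. The coupling is obtained by drawing $T$ and then drawing $\xi$ from its conditional law given $(\zeta,X)=(\sigma(T),q(T))$.
\end{proof}

We may now take $(\xi^i,T_i)$ to be independent copies of $(\xi,T)$, since this does not change the law of $u_N^*$. We define $Z_N$ with $G=\nabla_uJ(u^*,\xi)-g_0$, and $\Delta_N$ by \eqref{eq:Delta}.

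\begin{lemma}\label{lem:basic}
If Assumption~\ref{ass:1} holds, then almost surely
\begin{equation}\label{eq:basic}
\alpha\|u^*-u_N^*\|^2\le\|Z_N\|\,\|u^*-u_N^*\|+\Delta_N.
\end{equation}
\end{lemma}

\begin{proof}
Write $w_i=w_i(\sigma)$ and $r=\|u^*-u_N^*\|$, and let $\xi^{[i]}$ be paired with $T_{(i)}$. By \eqref{eq:kusuoka} and the rearrangement inequality, $\rho_N(x)\ge\sum_iw_ix_i$ for all $x\in\R^N$. Using the strong convexity of $J$ and then \eqref{eq:vi}, we get
\begin{align*}
f_N(u_N^*)&\ge\sum_iw_iq(T_{(i)})+\Big(\sum_iw_i\nabla_uJ(u^*,\xi^{[i]}),u_N^*-u^*\Big)+\frac\alpha2r^2+\Psi(u_N^*)\\
&\ge f_N(u^*)-\Delta_N+(Z_N,u_N^*-u^*)+\frac\alpha2r^2.
\end{align*}
The vector $g_0$ cancels because $\sum_iw_i=1=\E\sigma(T)$. The strong convexity of $f_N$ gives $f_N(u^*)\ge f_N(u_N^*)+\alpha r^2/2$. Adding the two inequalities proves \eqref{eq:basic}.
\end{proof}

For $\rho=\E$, we have $\Delta_N=0$, and \eqref{eq:basic} is the estimate of \cite{Milz}.

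\begin{proof}[Proof of Theorem~\ref{thm:saa}]
If $\rho$ is spectral, then $\sigma=\sigma_0$ and $\Delta_N=0$. Part (a) follows from \eqref{eq:basic}, Proposition~\ref{prop:Z}, and Markov's inequality. In general, \eqref{eq:basic} and Young's inequality give
\[
\|u^*-u_N^*\|^2\le\|Z_N\|^2/\alpha^2+2\Delta_N/\alpha.
\]
By Proposition~\ref{prop:Z}, $\|Z_N\|^2\le8NL^2\omega_N^2/m$ with probability at least $1-2e^{-N/(5m)}$. Both claims in (b) now follow from Propositions~\ref{prop:Z} and~\ref{prop:D}.
\end{proof}

\section{Minimax Optimality of SAA Solutions}\label{sec:lower}

We fix $\rho$, $\alpha$, $L$, and $B$, and define
\[
\M_N=\sup_{(U,\Xi,J,\Psi)}\ \inf_{\hat u}\ \sup_P\ \E\|\hat u(\xi^1,\dots,\xi^N)-u^*(P)\|^2.
\]
The inner supremum is taken over the laws $P$ of $\xi$ for which Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and $u^*(P)$ is the corresponding solution. The estimator $\hat u$ may be randomized and may use all problem data except $P$.

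\begin{theorem}\label{thm:minimax}
Let $\rho$ be a law-invariant coherent risk measure with the Lebesgue property. Put $\chi=\alpha B/L^2$ and $R_N=L^2\omega_N^2/\alpha^2+Bb_N/\alpha$. For all $N\ge2$,
\[
\frac{c\,R_N}{(1+\chi)^2\ln^2N}\le\M_N\le\sup\E\|u^*-u_N^*\|^2\le(4+2\chi)R_N,
\]
where $c>0$ is universal and the supremum is taken over all programs satisfying Assumptions~\ref{ass:1} and~\ref{ass:2}.
\end{theorem}

We need three lemmas. The first is a hypercube argument of Assouad type and accounts for $\omega_N$.

\begin{lemma}\label{lem:cube}
We have
\[
\M_N\ge\frac{L^2}{4\alpha^2}\sup_{\sigma\in\Sigma}\sum_{i=1}^Nw_i(\sigma)^2\ge\frac{L^2}{4\alpha^2}\max\Big\{\frac1N,\frac{\omega_N^2}{2+\ln N}\Big\}.
\]
\end{lemma}

\begin{proof}
Fix $\sigma\in\Sigma$ and write $w_i=w_i(\sigma)$. Let $U=\R^N$, $\Psi=0$, $\Xi=\{1,\dots,N\}\times\{\pm1\}$, and
\[
J(u,(i,e))=(\alpha/2)\|u\|^2+Leu_i+L^2w_i/\alpha.
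\]
For $\epsilon\in\{\pm1\}^N$, let $P_\epsilon$ be uniform on the points $(i,\epsilon_i)$. Then $f(u)\ge\sum_iw_iJ(u,(i,\epsilon_i))$. The right-hand side is minimized by $u^*=-(L/\alpha)(\epsilon_iw_i)_i$. At this point all costs coincide, so equality holds. Hence $u^*=u^*(P_\epsilon)$, and both assumptions are satisfied.

Draw $\epsilon$ uniformly. Each index $i$ is absent from the sample with probability $(1-1/N)^N\ge1/4$. In that case $\epsilon_i$ is conditionally uniform given the sample. This proves the first inequality. The second follows from the Cauchy--Schwarz inequality, $\sum_iw_i=1$, and
\[
\int_0^1\sigma(s)\min\{1,(Ns)^{-1/2}\}\,\dd s\le w_1+\sum_{i=2}^Nw_i(i-1)^{-1/2}.\qedhere
\]
\end{proof}

This proof does not use the Lebesgue property. If that property fails, then $\sup_\sigma w_1(\sigma)=\rho[\one_{T\le1/N}]$ stays bounded away from zero, and so does $\M_N$.

The next lemma converts a gain from adapting to a random objective into variance of regularized minimizers.

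\begin{lemma}\label{lem:var}
Let $\Theta$ be a polytope in a Euclidean space. On a finite probability space, let $\Phi$ be a random convex, $1$-Lipschitz function on that Euclidean space, and let $\hat\theta$ be a random point of $\Theta$ with mean $\bar\theta$. Suppose that
\[
\E\Phi(\bar\theta)-\E\Phi(\hat\theta)\ge\gamma>0\quad\text{and}\quad\Var(\hat\theta)\le V.
\]
Then there are deterministic $\lambda\ge\gamma/V$ and $z$ such that the minimizer $\vartheta$ of $\Phi+(\lambda/2)\|\cdot-z\|^2$ over $\Theta$ satisfies
\[
\lambda\Var(\vartheta)\ge\frac{\gamma}{2K},\qquad K=\lceil\log_2(2V/\gamma^2)\rceil.
\]
\end{lemma}

\begin{proof}
Lipschitz continuity gives $\gamma^2\le V$, so $K\ge1$. For $\lambda>0$, define
\[
H(\lambda)=\min\{\,\E\Phi(\vartheta)+(\lambda/2)\E\|\vartheta-\bar\theta\|^2:\ \vartheta\text{ is a random point of }\Theta,\ \E\vartheta=\bar\theta\,\},
\]
and let $\vartheta_\lambda$ be the minimizer. Put $\lambda_i=2^i\gamma/V$. Testing with $\hat\theta$ gives $H(\lambda_0)\le\E\Phi(\bar\theta)-\gamma/2$. Lipschitz continuity and $\lambda_K\ge2/\gamma$ give
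\[
H(\lambda_K)\ge\E\Phi(\bar\theta)-1/(2\lambda_K)\ge\E\Phi(\bar\theta)-\gamma/4.
\]
Thus $H(2\lambda)-H(\lambda)\ge\gamma/(4K)$ for some $\lambda\in\{\lambda_0,\dots,\lambda_{K-1}\}$. Testing with $\vartheta_\lambda$ shows that $H(2\lambda)-H(\lambda)\le(\lambda/2)\Var(\vartheta_\lambda)$.

The problem defining $H(\lambda)$ is finite-dimensional, with a finite convex objective and polyhedral constraints. Hence the constraint $\E\vartheta=\bar\theta$ has a Lagrange multiplier $\pi$. Almost surely, $\vartheta_\lambda$ minimizes $\Phi(\theta)+(\lambda/2)\|\theta-\bar\theta\|^2-(\pi,\theta)$ over $\Theta$. We take $z=\bar\theta+\pi/\lambda$.
\end{proof}

It remains to realize $b_N$ as such a gain. We construct a family of costs, affine in a parameter, in which a small change of the parameter offsets the sampling error for all spectra simultaneously. Given a partition of $(0,1]$ into intervals, the \emph{histogram} $Q$ of $T_1,\dots,T_N$ is the law that is uniform on each interval and gives it its empirical mass.

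\begin{lemma}\label{lem:construct}
Let $N\ge640\ln N$ and let $q=q_X$ be $1$-Lipschitz. There are a partition of $(0,1]$ into $n$ intervals, a Euclidean norm $\|\cdot\|$ on $\R^{n-1}$, an affine map $\theta\mapsto y_\theta\in C[0,1]$, and a point $\hat\theta\in\Theta=[0,1]^{n-1}$ depending only on $Q$, with the following properties. Here $\Phi(\theta)$ is the risk of $y_\theta$ under $Q$, $\bar\theta=\E\hat\theta$, and $C_1$ is universal.
\begin{enumerate}
\item[\textup{(i)}] $\|y_\theta-y_{\theta'}\|_\infty\le\|\theta-\theta'\|$ for all $\theta,\theta'$.
\item[\textup{(ii)}] With probability at least $1-N^{-2}$, every $y_\theta$ with $\theta\in\Theta$ has a $4$-Lipschitz quantile function under $Q$.
\item[\textup{(iii)}] $\Var(\hat\theta)\le C_1\ln^2(N)/N$.
\item[\textup{(iv)}] $\E\Phi(\bar\theta)-\E\Phi(\hat\theta)\ge b_N(X)-C_1\ln(N)/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $0\le q\le1$. Let $n=2^k\ge2$ be the largest power of two with $n^2\le N/(160\ln N)$. We define
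\[
s_j=j^2/n^2,\quad I_j=(s_{j-1},s_j],\quad\ell_j=|I_j|=(2j-1)/n^2,\quad\delta_j=2j/n^2.
\]
Thus $\delta_j$ is the distance between the midpoints of $I_j$ and $I_{j+1}$. Write $P_N\psi=N^{-1}\sum_i\psi(T_i)$. If $|\psi|\le1$ and $\psi$ vanishes outside $(0,s_j]$, then \eqref{eq:bernstein} with $b=2$ and $v=Ns_j$ gives
\begin{equation}\label{eq:local}
\Prob\Big(\Big|P_N\psi-\int_0^1\psi\,\dd s\Big|>\frac j{4n^2}\Big)\le2e^{-N/(40n^2)}\le2N^{-4}.
\end{equation}
Put $a_j=F_N(s_j)$, and let $\mathcal E$ be the event that $|a_j-s_j|\le j/(4n^2)$ for all $j$. Then $\Prob(\mathcal E^c)\le2nN^{-4}\le N^{-2}$. On $\mathcal E$, the density of $Q$ lies in $[3/4,5/4]$.

\emph{Step 1: the costs and the norm.}
Let $\bar q_j$ be the mean of $q$ on $I_j$, and let $\bar q$ be the step function with these values. Put $\mu_j=\bar q_j-\bar q_{j+1}\in[0,\delta_j]$, so that $\bar q=\bar q_n+\sum_{j<n}\mu_j\one_{(0,s_j]}$. Let $r_j(\cdot;\theta_j)$ be the continuous function that equals $1$ on $[0,s_{j-1}]$, equals $\theta_j$ at $s_j$, vanishes on $[s_{j+1},1]$, and is affine on $I_j$ and on $I_{j+1}$. We define
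\[
y_\theta=\bar q_n+\sum_{j=1}^{n-1}\mu_j\,r_j(\cdot;\theta_j).
\]
For $\theta\in\Theta$, this function is nonincreasing with values in $[0,1]$. Its slope on $I_j$ is at most $(\delta_{j-1}+\delta_j)/\ell_j=2$ in absolute value. This proves (ii).

For $\theta\in\R^{n-1}$, put $x_j=\delta_j\theta_j$ and $x_0=x_n=0$. As in the Rademacher--Menshov argument, we use dyadic increments and set
\[
\|\theta\|^2=k\sum_{l=0}^{k-1}\sum_{i=1}^{n/2^l}\big(x_{i2^l}-x_{(i-1)2^l}\big)^2.
\]
Each $x_j$ is a sum of at most $k$ of these increments, so $|x_j|\le\|\theta\|$. Since $\|y_\theta-y_{\theta'}\|_\infty=\max_j\mu_j|\theta_j-\theta_j'|$, we obtain (i).

\emph{Step 2: offsetting the sampling error.}
We have $\int r_j(\cdot;\theta_j)\,\dd Q=m_j+\theta_jd_j$, where
\[
m_j=(a_{j-1}+a_j)/2,\qquad d_j=m_{j+1}-m_j,\qquad\E d_j=\delta_j.
\]
On $\mathcal E$, $|m_j-\E m_j|\le\ell_j/8$ and hence $m_j<s_j<m_{j+1}$. We set $\hat\theta_j=(s_j-m_j)/d_j$ on $\mathcal E$. Off $\mathcal E$, we set $\hat\theta_j=\theta_j^0$, where $\theta_j^0=(s_j-\E m_j)/\delta_j\in(0,1)$.

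Suppose that $\mathcal E$ occurs, and let $F_Q$ be the distribution function of $Q$. The function $r_j(F_Q^{-1}(\cdot);\hat\theta_j)$ has values in $[0,1]$ and integral $s_j$. Its integral against a spectrum $\sigma$ is therefore at most $h_\sigma(s_j)$. The quantile function of $y_{\hat\theta}$ under $Q$ is $y_{\hat\theta}\circ F_Q^{-1}$, and
\[
\int_0^1\sigma\cdot(y_{\hat\theta}\circ F_Q^{-1})\,\dd s\le\bar q_n+\sum_{j<n}\mu_jh_\sigma(s_j)=\int_0^1\sigma\bar q\,\dd s\le\int_0^1\sigma q\,\dd s.
\]
The last step uses \eqref{eq:mix} and $\int_0^x\bar q\le\int_0^xq$. Consequently,
\begin{equation}\label{eq:undo}
\Phi(\hat\theta)\le\rho[X]\quad\text{on }\mathcal E.
\end{equation}

\emph{Step 3: moments of $\hat\theta$.}
Put $v_j=\delta_j(\hat\theta_j-\theta_j^0)$, $e_j=s_j-m_j-\theta_j^0d_j$, and $g_j=d_j-\delta_j$. On $\mathcal E$, we have $e_j=(\hat\theta_j-\theta_j^0)d_j$, and thus
\begin{equation}\label{eq:v}
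v_j=e_j-(\hat\theta_j-\theta_j^0)g_j=e_j-e_jg_j/\delta_j+(\hat\theta_j-\theta_j^0)g_j^2/\delta_j.
\end{equation}
We have $d_j=\frac12P_N\one_{I_j\cup I_{j+1}}$ and $e_j=s_j-P_N\psi_j$. Here $\psi_j$ is obtained by averaging $r_j(\cdot;\theta_j^0)$ on each interval. It has values in $[0,1]$, has integral $s_j$, and agrees with $\one_{(0,s_j]}$ outside $I_j\cup I_{j+1}$. Independence of the $T_i$ yields
\[
\E e_j=0,\quad\E g_j^2\le\delta_j/N,\quad|\E[e_jg_j]|\le\delta_j/N,\quad\E(e_j+a_j-s_j)^2\le2\delta_j/N.
\]
Off $\mathcal E$, we have $v_j=0$, $|e_j|\le1$, and $|e_j-e_jg_j/\delta_j|\le N$. The second expression in \eqref{eq:v} now gives
\begin{equation}\label{eq:meanv}
|\E v_j|\le3/N.
\end{equation}
The first expression and $\delta_j\le2/n$ give $\E(v_j+a_j-s_j)^2\le C/(nN)$. Also, $\Var(a_i-a_j)\le2|i-j|/(nN)$. With $v_0=v_n=0$, we obtain
\[
\E(v_i-v_j)^2\le C|i-j|/(nN)\quad\text{for all}\quad0\le i,j\le n.
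\]
Summing over the dyadic increments yields $\E\|\hat\theta-\theta^0\|^2\le Ck^2/N$, which proves (iii).

\emph{Step 4: the mean parameter retains the bias.}
Put $y=y_{\bar\theta}$. For $t,t'\in I_j$, we have $|q(t)-y(t')|\le4j/n^2$, because $y(t')$ is a value taken by $q$ on $I_j$ or on an adjacent interval. Let $\varphi$ be $q$ minus the intervalwise average of $y$. This function is deterministic, and $|\varphi|\le4j/n^2$ on $(0,s_j]$. Moreover,
\[
\int_0^{s_j}\varphi\,\dd s=\sum_{i<n}\mu_i\int_0^{s_j}\big(\one_{(0,s_i]}-r_i(\cdot;\bar\theta_i)\big)\dd s.
\]
The integral on the right equals $-\E v_i$ for $i<j$, lies in $[0,\ell_j/2]$ for $i=j$, and vanishes for $i>j$. Using \eqref{eq:meanv} and $\sum_{i<j}\delta_i\le s_j$, we get
\[
\Big|\int_0^{s_j}\varphi\,\dd s\Big|\le3s_j/N+\delta_j\ell_j/2\le5s_j/n^2.
\]
We apply \eqref{eq:local} to $(n^2/(4j))\varphi\one_{(0,s_j]}$. On an event $\mathcal E'\subset\mathcal E$ of probability at least $1-4nN^{-4}\ge1-N^{-2}$,
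\begin{equation}\label{eq:nodes}
|P_N(\varphi\one_{(0,s_j]})|\le6s_j/n^2\le8a_j/n^2\quad\text{for all}\quad j.
\end{equation}

Suppose that $\mathcal E'$ occurs. Let $p_1$ be the quantile function of $q$ under $P_N$, and $p_2$ that of $y$ under $Q$. Since $q$ and $y$ are nonincreasing and both laws give mass $a_j-a_{j-1}$ to $I_j$,
\[
\int_0^{a_j}(p_1-p_2)\,\dd s=P_N(\varphi\one_{(0,s_j]}),\qquad|p_1-p_2|\le4j/n^2\ \text{ on }(a_{j-1},a_j).
\]
For $x\in(a_{j-1},a_j]$, we have $(x-a_{j-1})/x\le(a_j-a_{j-1})/a_j\le4/j$. With \eqref{eq:nodes}, it follows that $|\int_0^x(p_1-p_2)\dd s|\le24x/n^2$ for all $x$. By \eqref{eq:mix} and \eqref{eq:kusuoka},
\begin{equation}\label{eq:keep}
|\rho_N(q(T_1),\dots,q(T_N))-\Phi(\bar\theta)|\le24/n^2\quad\text{on }\mathcal E'.
\end{equation}
All risks in \eqref{eq:undo} and \eqref{eq:keep} lie in $[0,1]$. Taking expectations gives
\[
\E\Phi(\bar\theta)-\E\Phi(\hat\theta)\ge b_N(X)-24/n^2-2N^{-2}.
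\]
Since $n^2>N/(640\ln N)$, this proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound follows from Theorem~\ref{thm:saa}(b), because $b_N(X)\le Bb_N$ and $B/(\alpha N)\le\chi L^2\omega_N^2/\alpha^2$. For the lower bound, Lemma~\ref{lem:cube} handles the first term of $R_N$. Let $C_2=\max\{8C_1,1000\}$. If $b_N\le C_2(1+\chi)\ln^2(N)/N$, then the same lemma gives
\[
Bb_N/\alpha\le4C_2\chi(1+\chi)\ln^2(N)\,\M_N,
\]
and the proof is complete. We therefore assume the opposite inequality. Since $b_N\le1$, it implies $N\ge640\ln N$.

\emph{The programs.}
Choose $X$ with a $1$-Lipschitz quantile function and $b_N(X)\ge b_N/2$, and apply Lemma~\ref{lem:construct}. The function $\Phi$ is convex, and it is $1$-Lipschitz by (i). Both $\Phi$ and $\hat\theta$ depend only on $Q$, which takes finitely many values. Hence Lemma~\ref{lem:var} applies with $\gamma=b_N/4$ and $V=C_1\ln^2(N)/N$. It provides $\lambda\ge\gamma/V\ge\chi$ and $z$ such that
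\[
\lambda\Var(\vartheta)\ge c\,b_N/\ln N.
\]
Let $U=\R^{n-1}$ carry the norm of Lemma~\ref{lem:construct}, let $\Xi=[0,1]$, and define
\[
\theta(u)=z+\sqrt{4\alpha/(B\lambda)}\,u,\qquad J(u,t)=\frac B4y_{\theta(u)}(t)+\frac\alpha2\|u\|^2.
\]
Let $\Psi$ be the indicator function of $\{u:\theta(u)\in\Theta\}$. These data are deterministic. If $\xi$ has law $Q$, then the objective on $\dom\Psi$ is
\[
\frac B4\Big(\Phi(\theta(u))+\frac\lambda2\|\theta(u)-z\|^2\Big).
\]
Its minimizer $S=u^*(Q)$ therefore satisfies
\begin{equation}\label{eq:varS}
\Var(S)=\frac{B\lambda}{4\alpha}\Var(\vartheta)\ge\frac{c\,Bb_N}{\alpha\ln N}.
\end{equation}
By (i), the first summand of $J$ has a gradient of norm at most $\sqrt{\alpha B/(4\lambda)}\le L$. So Assumption~\ref{ass:1} always holds. By (ii), Assumption~\ref{ass:2} holds with probability at least $1-N^{-2}$.

\emph{The estimation error.}
We use the law of $Q$ as a prior and generate the data as follows. Draw indices $\iota_1,\dots,\iota_N$ independently and uniformly from $\{1,\dots,N\}$, and draw $\xi^l$ uniformly from the interval of the partition that contains $T_{\iota_l}$. Given $T_1,\dots,T_N$, the $\xi^l$ are independent with law $Q$. Given the indices and the auxiliary randomness, an estimator $\hat u$ is a function of $(T_i)_{i\in A}$, where $A=\{\iota_1,\dots,\iota_N\}$.

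Let $S=\sum_{D\subset\{1,\dots,N\}}S_D$ be the orthogonal Hoeffding decomposition of $S$ as a function of the $T_i$ \cite{EfronStein}. The best approximation of $S$ by a function of $(T_i)_{i\in A}$ is $\sum_{D\subset A}S_D$. Each nonempty $D$ fails to lie in $A$ with probability at least $(1-1/N)^N\ge1/4$. Thus
\[
\E\|\hat u-S\|^2\ge\sum_{D\ne\emptyset}\Prob(D\not\subset A)\,\E\|S_D\|^2\ge\Var(S)/4.
\]

Finally, we discard the laws that violate Assumption~\ref{ass:2}. Strong convexity places every $u^*(Q)$ within distance $L/\alpha$ of the minimizer of $(\alpha/2)\|\cdot\|^2+\Psi$. Projecting $\hat u$ onto that ball does not increase its error, so these laws contribute at most $4L^2/(\alpha^2N^2)$. By Lemma~\ref{lem:cube} and $N\ge16$, this is at most $\M_N$. Hence $2\M_N\ge\Var(S)/4$, and \eqref{eq:varS} completes the proof.
\end{proof}

\section{Application to Risk-Averse Optimal Control}\label{sec:app}

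We evaluate $R_N$ for common risk measures and then consider control problems.

\subsection{Examples of Risk Measures}

The average value-at-risk with tail probability $\beta\in[1/N,1]$ is spectral with $\sigma_0=\one_{(0,\beta]}/\beta$. We have $\omega_N\le2/\sqrt{\beta N}$, which gives \eqref{eq:avar}. Also, $\sum_iw_i(\sigma_0)^2\ge1/\lceil\beta N\rceil$. Theorem~\ref{thm:saa}(a) and Lemma~\ref{lem:cube} determine the minimax error without logarithms:
\[
\frac{L^2}{8\alpha^2\beta N}\le\M_N\le\frac{16L^2}{\alpha^2\beta N}.
\]

If $\rho[X]=\inf_t\E[\ell(X,t)]$ for some function $\ell$, then $b_N=0$, because the expectation of an infimum is at most the infimum of the expectations. The rate is then $\omega_N$, up to logarithms. This covers the higher-moment risk measures $\inf_t\{t+\kappa\|(X-t)_+\|_{L^p}\}$ with $\kappa>1$.

The bias term matters for the mean-upper-semideviation
\begin{equation}\label{eq:semi}
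\rho[X]=\E X+\kappa\|(X-\E X)_+\|_{L^p},\qquad\kappa\in(0,1],\quad p\in[1,\infty).
\end{equation}

\begin{proposition}\label{prop:semi}
For \eqref{eq:semi} and fixed $\alpha,L,B,\kappa,p$, the sequence $R_N$ has the exact order $N^{-p/2}$ if $p<2$, $\ln(N)/N$ if $p=2$, and $N^{-2/p}$ if $p>2$, as $N\to\infty$.
\end{proposition}

\begin{proof}
Constants may depend on $\kappa$ and $p$. For $Y\ge0$, we have $\kappa\|Y\|_{L^p}\le\rho[Y]\le2\|Y\|_{L^p}$. So $\omega_N^2$ has the order $1/N$, $\ln(N)/N$, and $N^{-2/p}$ in the three cases. It remains to show that $b_N$ has the order $N^{-p/2}$ for $p<2$ and that $b_N\le C/N$ for $p\ge2$.

Let $\E X=0$ and $|X|\le1$. Put $a=\|X_+\|_{L^p}$, which we may assume is positive. Then $\E X^2\le\E|X|\le2a$. With $\bar X$ the sample mean, define
\[
D=\frac1N\sum_{i=1}^N(X_i-\bar X)_+^p,\qquad Y=-\frac1{N-1}\sum_{i=2}^NX_i.
\]
Then $b_N(X)=\kappa(\E D^{1/p}-a)$ and $\E D=(1-1/N)^p\,\E(X_1+Y)_+^p$. The variable $Y$ has mean zero and is independent of $X_1$.

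For $p<2$, we have $\E(x+Y)_+^p\le x_+^p+\E|Y|^p$ for all $x$. Hence $\E D\le a^p+C(a/N)^{p/2}$, and Jensen's inequality gives $b_N(X)\le Ca^{1-p/2}N^{-p/2}\le CN^{-p/2}$. For $p\ge2$, Taylor's theorem and \eqref{eq:bernstein} give
\begin{align*}
\E D&\le a^p+C\big(a^{p-2}\E Y^2+\E|Y|^p\big)\\
&\le a^p+C\big(a^{p-1}/N+(a/N)^{p/2}+N^{-p}\big)\le(a+C/N)^p,
\end{align*}
so $b_N(X)\le C/N$.

For the lower bound, let $p<2$ and $q_X(t)=(1/3-t)_+-(t-2/3)_+$. This $X$ has an atom of mass $1/3$ at its mean. Jensen's inequality off the atom and the central limit theorem yield, for large $N$,
\[
\E D\ge a^p+\tfrac13\E Y_+^p-C/N\ge a^p+cN^{-p/2}.
\]
Since $|D-N^{-1}\sum_i(X_i)_+^p|\le C|\bar X|$, we have $\E(D-a^p)^2\le C/N$. Finally, $x^{1/p}\ge a+(x-a^p)/(pa^{p-1})-C(x-a^p)^2$ for $x\ge0$. Thus $b_N(X)\ge cN^{-p/2}$ for large $N$.
\end{proof}

By Theorem~\ref{thm:minimax}, $p=2$ is the only order for which any estimator attains the Monte Carlo rate up to logarithms.

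\subsection{Linear-Quadratic Control}

As shown in \cite[Sect.~6]{Milz}, control problems governed by affine-linear PDEs with random inputs lead to
\[
J(u,\xi)=(1/2)\|K(\xi)u+h(\xi)\|_H^2+(\alpha/2)\|u\|^2,
\]
where $K(\xi)$ is a bounded linear operator from $U$ into a separable Hilbert space $H$. Suppose that $K$ and $h$ are strongly measurable with $\|K(\xi)\|\le k_0$ and $\|h(\xi)\|_H\le h_0$. This is the case for uniformly elliptic equations with bounded data. Then Assumption~\ref{ass:1} holds with $g_0=\alpha u^*$ and $L=k_0(k_0\|u^*\|+h_0)$, for every admissible $\Psi$.

Theorem~\ref{thm:saa}(a) therefore applies to every spectral risk measure. Box constraints and $L^1$ penalties are allowed, and no regularity with respect to $\xi$ is needed. For finite element discretizations with uniform bounds on $k_0$, $h_0$, and $\|u^*\|$, the estimates are independent of the mesh. For non-spectral risk measures, Theorem~\ref{thm:saa}(b) applies once Assumption~\ref{ass:2} is verified.

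\section{Discussion}\label{sec:disc}

We have reduced the sample complexity of \eqref{eq:true}, up to logarithms, to the sequences $\omega_N$ and $b_N$. Two examples with $U=\R$ show that our conditions at $u^*$ cannot simply be dropped. In each, the two product laws have total variation distance at most $3/4$. So every estimator errs by at least half the distance between the two solutions with probability at least $1/8$, under one of the laws.

First, the moment conditions on the gradient used in \cite{Milz} do not yield the Monte Carlo rate under risk aversion. Let $\rho$ be the average value-at-risk with $\beta=1/2$, let $\Psi=0$, and put $\epsilon=1/(4\sqrt N)$. Let $J(u,\xi)-u^2/2$ take the values $(1,au,-1)$ with probabilities either $(1/2-\epsilon,\epsilon,1/2)$ or $(1/2,\epsilon,1/2-\epsilon)$. The Kullback--Leibler divergence between the product laws is $-N\epsilon\ln(1-2\epsilon)\le1/4$. If $2\epsilon a^2<1$, the solutions are $-2\epsilon a$ and $0$. For $a^2=1/(4\epsilon)$, the gradient has variance at most $1/4$, and the solutions differ by $N^{-1/4}/2$. For $a^2=\ln(1/\epsilon)$, the gradient is uniformly sub-Gaussian, and the solutions differ by a quantity of order $\sqrt{\ln(N)/N}$.

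Second, Assumption~\ref{ass:2} cannot be replaced by boundedness of the costs. Let $\rho$ be \eqref{eq:semi} with $p=2$ and $\kappa=1$. Put $a=N^{-1/4}$ and $\Psi(u)=-au/2$. Let $J(u,\xi)-u^2/2$ equal $1$ with probability $\pi$, and $\pm au$ with probability $(1-\pi)/2$ each. For $\pi=0$, the solution is $0$. For $\pi=1/N$, the convex functions $x\mapsto f(ax)/a^2$ converge to
\[
x^2/2-x/2+\sqrt{1+x^2/2},
\]
whose minimizer is positive. The two solutions thus differ by a quantity of order $N^{-1/4}$, although Proposition~\ref{prop:semi} gives $\sqrt{\ln(N)/N}$ under Assumption~\ref{ass:2}.

We have not determined the minimax error for non-spectral risk measures when the support of the optimal cost may have gaps. The estimate \eqref{eq:basic} remains valid in that case, but the second example shows that $R_N$ is no longer the answer. We also do not know which power of $\ln N$ is needed in Theorem~\ref{thm:minimax}.

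\end{document}
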